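# CONVERGENCE OF LAGRANGE MULTIPLIERS IN THE APPROXIMATION OF POLYCONVEX ENVELOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The polyconvex envelope of a function $f:\mathbb R^{n\times m}\to\mathbb R$ with growth of order $p>\min\{n,m\}\ge2$ can be approximated by a linear program on a lattice of width $d$. For $n=m=2$ and $f\in C^{3,1}_{loc}$, its Lagrange multipliers are shown to lie, locally uniformly, within $O(d^{1/2})$ of the set of exact multipliers. The exponent is optimal. In all higher dimensions locally uniform convergence fails for some polynomial. The largest convex representative of the envelope is never everywhere differentiable, but for $n=m=2$ and $f\in C^{3,1}_{loc}$ it is locally $C^{1,1/3}$ up to the graph of the determinant from either side. For $C^2$ densities on $\mathbb R^{2\times2}$, the existence of a differentiable representative is characterized.

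## 1. Introduction

The polyconvex envelope $f^{pc}$ of an energy density $f$ is a computable lower bound for its quasiconvex envelope [Da]. Bartels [Ba] approximates $f^{pc}(F)$ by minimizing the mean of $f$ over probability measures on $d\mathbb Z^{n\times m}$ that reproduce the vector $T(F)\in\mathbb R^\tau$ of all minors of $F$. For smooth $f$ the error is $O(d^2)$. If $\lambda\in\mathbb R^\tau$ is the Lagrange multiplier, then $\lambda\cdot DT(F)$ approximates the stress $Df^{pc}(F)$ whenever $f^{pc}$ has the regularity studied in [BKK].

The stress determines only $nm$ of the $\tau$ components of $\lambda$. The multilevel algorithm of [Ba] uses all of them, since it predicts the active nodes on a fine lattice from the multiplier on a coarse one. We therefore ask: *does smoothness of $f$ alone make the whole multiplier accurate, and to what order?*

The available estimate [Ba, Proposition 4.3] assumes that the largest convex function $\hat f$ with $f^{pc}=\hat f\circ T$, which goes back to [BES], belongs to $C^{1,\alpha}_{loc}(\mathbb R^\tau)$. It is left open there when $\hat f$, or some other convex representative, has this property. We observe that $\hat f$ never has it if $p>\min\{n,m\}\geq2$. Nevertheless, for smooth densities on $\mathbb R^{2\times2}$ the multiplier is accurate to order $d^{1/2}$, locally uniformly in $F$, and to order $d$ at every $F$ with $f^{pc}(F)<f(F)$. No uniform estimate holds for general smooth densities in higher dimensions.

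The closest results on representatives are due to Bevan. He described the subdifferential of $\hat f$ at the points $T(F)$ for differentiable polyconvex $f$ on $\mathbb R^{2\times2}$ ([Be2], see also [Be3]), and he constructed a polyconvex $C^{1,1}$ function without a differentiable representative [Be1]. A polyconvex polynomial without a polynomial representative is given in [FHKMW]. We show that the phenomenon of [Be1] occurs for $C^\infty$ functions, for the envelopes of an open set of densities, and, in higher dimensions, for strictly polyconvex polynomials.

For $n=m=2$, the function $\hat f$ is the convex envelope of data on a saddle-shaped hypersurface of $\mathbb R^5$. For $C^{3,1}$ data on the boundary of a smooth uniformly convex domain, the convex envelope is $C^{1,1}$ up to the boundary [CNS]; see [OS] for interior estimates. In the present geometry the optimal class turns out to be $C^{1,1/3}$.

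Section 2 states the results and Section 3 collects auxiliary facts. The error estimates are proved in Section 4 and their optimality in Section 5. Sections 6 and 7 treat $\hat f$ and the other representatives.

## 2. Discrete Multipliers and Main Results

We always assume that $f:\mathbb R^{n\times m}\to\mathbb R$ is continuous and satisfies
$$f(F)\ge c_f|F|^p-c_f',\qquad c_f>0,\quad p>n\wedge m:=\min\{n,m\}\ge2. \tag{2.1}$$
For $X\in\mathbb R^\tau$ let
$$\hat f(X):=\inf\Big\{\sum_{i=1}^{\tau+1}\varrho_if(A_i):\ \varrho_i\ge0,\ \sum_i\varrho_i=1,\ \sum_i\varrho_iT(A_i)=X\Big\}. \tag{2.2}$$
The convex hull of $\Sigma:=T(\mathbb R^{n\times m})$ is $\mathbb R^\tau$. The function $\hat f$ is finite and convex, it does not change if more atoms $A_i$ are allowed, and $f^{pc}=\hat f\circ T$ [Da]. A *representative* of $f^{pc}$ is a convex function $g:\mathbb R^\tau\to\mathbb R$ with $g\circ T=f^{pc}$. By Jensen's inequality, $g\le\hat f$. We call $f$ *strictly polyconvex* if $f=g\circ T$ with $g$ strictly convex.

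Let $f^{pc}_d(F)$ be the infimum in (2.2) for $X=T(F)$, taken over finitely many atoms in $d\mathbb Z^{n\times m}$. The set of discrete multipliers is
$$\Lambda_d(F):=\big\{\lambda\in\mathbb R^\tau:\ f^{pc}_d(F)+\lambda\cdot(T(A)-T(F))\le f(A)\ \text{ for all }A\in d\mathbb Z^{n\times m}\big\}. \tag{2.3}$$
It is nonempty, because by [Ba, Lemma 3.1] the discrete infimum is a finite convex function of $X$. The multiplier of the truncated problem in [Ba] belongs to $\Lambda_d(F)$ once the a posteriori condition of [Ba, Proposition 4.2] holds. The exact multipliers form the subdifferential $\partial\hat f(T(F))$.

**Theorem A.** *Let $n=m=2$, $f\in C^2(\mathbb R^{2\times2})$ and $R>0$. There exist $C>0$ and a function $\omega$ with $\omega(d)\to0$ as $d\to0$ such that the following holds for $0<d\le1$, $|F|\le R$ and $\lambda\in\Lambda_d(F)$.*

*(i) We have $\operatorname{dist}(\lambda,\partial\hat f(T(F)))\le\omega(d)$. If $f\in C^{3,1}_{loc}$, then*
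$$\operatorname{dist}\big(\lambda,\partial\hat f(T(F))\big)\le Cd^{1/2}.$$

*(ii) If $f^{pc}(F)<f(F)$, then $\hat f$ is differentiable at $T(F)$ and*
$$|\lambda-D\hat f(T(F))|\le Cd\,\big(f(F)-f^{pc}(F)\big)^{-1/2}.$$

In case (ii), multipliers on consecutive lattices differ by $O(d)$, as the coarsening criterion [Ba, Proposition 5.2] requires. The next theorem shows the limits of (i).

**Theorem B.** *In each of the following cases there exist $f$ satisfying (2.1) and matrices $F_d\to0$ such that every $\lambda\in\Lambda_d(F_d)$ has at least the stated distance from $\partial\hat f(T(F_d))$.*

*(i) $n=m=2$, $f$ is a quartic polynomial, and the distance is $d^{1/2}/8$ for $d=4^{-j}$, $j\ge1$.*

*(ii) $n=m=2$, $f\in C^{1,1}_{loc}$ is polyconvex, and the distance is $1/7$ for $d\le1$.*

*(iii) $(n,m)\ne(2,2)$ is arbitrary with $n\wedge m\ge2$, $f$ is a strictly polyconvex polynomial, and the distance is $1/4$ for all small $d$.*

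For $n=m=2$ we write $X=(X',X_5)\in\mathbb R^{2\times2}\times\mathbb R$ and set
$$z(X):=X_5-\det X',\qquad\Omega_\pm:=\{\pm z>0\},\qquad\text{so that }\Sigma=\{z=0\}.$$

**Theorem C.** *(i) There is always a matrix $F$ with $\dim\partial\hat f(T(F))\ge\tau-nm$. In particular, $\hat f\notin C^1(\mathbb R^\tau)$.*

*(ii) Let $n=m=2$ and $f\in C^2$. Then $\hat f\in C^{1,1}_{loc}(\Omega_\pm)$, and $D\hat f$ is uniformly continuous on bounded subsets of $\Omega_+$ and of $\Omega_-$. If $f\in C^{3,1}_{loc}$, it is Hölder continuous with exponent $1/3$ on these sets. For some quartic polynomial no larger exponent is possible.*

Let $\Lambda^*$ be the set of gradients of $\hat f$ at those points of $\Sigma$ where $\hat f$ is differentiable.

**Theorem D.** *(i) Let $n=m=2$ and $f\in C^2$. Then $f^{pc}$ has a $C^1$ representative if and only if no set $\partial\hat f(T(G))$ contains two different elements of $\Lambda^*$. This condition holds if $f$ is strictly polyconvex.*

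*(ii) The condition fails for some isotropic, frame-indifferent, polyconvex $f\in C^\infty(\mathbb R^{2\times2})$. It also fails for all $f$ with $\|f-f_0\|_{C^2(\mathbb R^{2\times2})}$ sufficiently small, where $f_0$ is a suitable polynomial.*

*(iii) If $(n,m)\ne(2,2)$, then some strictly polyconvex polynomial satisfying (2.1) has no differentiable representative.*

We do not treat the case $p=n\wedge m$, and we do not characterize the existence of representatives in $C^{1,\alpha}_{loc}$ for $\alpha>0$.

## 3. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $w^{**}$ for the convex envelope of $w$. Constants $c,C>0$ may change from line to line. They depend only on $f$ and on the bounds $R$ and $L$ in the statement at hand.

By (2.1) we have $f\ge c|T|^q-C$ for some $q>1$, and hence $\hat f(X)\ge c|X|^q-C$. In a minimizing sequence for (2.2), an atom that tends to infinity satisfies $\varrho_i|T(A_i)|\to0$. The infimum is therefore attained. After atoms of weight zero are discarded, we call a minimizer an *optimal decomposition* of $X$.

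An affine function $\ell$ satisfies $\ell\le\hat f$ if and only if $\ell\circ T\le f$. Let $\ell_\lambda$ be the largest such function with gradient $\lambda$. It depends continuously on $\lambda$. For $\varepsilon\ge0$ set
$$u_\lambda:=f-\ell_\lambda\circ T\ge0,\qquad\partial_\varepsilon\hat f(X):=\{\lambda:\hat f(X)-\ell_\lambda(X)\le\varepsilon\},$$
so that $\partial_0\hat f=\partial\hat f$. Every optimal decomposition of $X$ satisfies
$$\sum_i\varrho_iu_\lambda(A_i)=\hat f(X)-\ell_\lambda(X). \tag{3.1}$$
Since
$$\ell_\lambda(X)\le\hat f(X+\lambda/|\lambda|)-|\lambda|, \tag{3.2}$$
the sets $\partial_1\hat f(X)$ with $|X|\le R$ lie in a fixed ball. By (2.1) and (3.1), so do the atoms of optimal decompositions of such $X$.

**Lemma 3.1.** *Let $f\in C^{1,1}_{loc}$, $|F|\le R$, $d\le1$ and $\lambda\in\Lambda_d(F)$. Then $|\lambda|\le C$ and $\lambda\in\partial_{Cd^2}\hat f(T(F))$.*

*Proof.* Let $\ell(X):=f^{pc}_d(F)+\lambda\cdot(X-T(F))$. As in [Ba], we use that $\ell\circ T$ is affine in each matrix entry and so equals its multilinear nodal interpolant. Thus (2.3) gives $\ell\circ T\le\mathcal I_df$, where $\mathcal I_df$ is the interpolant of $f$.

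Choose finitely many points of $\Sigma$ whose convex hull contains the unit balls around all $T(F)$ with $|F|\le R$. Then $\ell\le C$ on this hull, while $\ell(T(F))\ge-c_f'$. Hence the coefficients of $\ell$ are bounded.

By (2.1), $\ell\circ T\le f$ outside a fixed ball. Inside it, $\mathcal I_df\le f+Cd^2$. Therefore $\ell-Cd^2\le\ell_\lambda$, and $\ell(T(F))\ge\hat f(T(F))$ gives the assertion. □

*Remark 3.1.* By compactness, the distance of the discrete multipliers from $\partial\hat f(T(F))$ then tends to zero for each fixed $F$, in every dimension. Theorems A and B concern rates and uniformity.

In the rest of this section and in Section 4 we take $n=m=2$. We write $\lambda=(P,t)$ and $\mu=(Q,s)$, so that $\lambda\cdot T(A)=P\cdot A+t\det A$. The map $A\mapsto\operatorname{cof}A=D\det(A)$ is a linear isometry.

Let $\mathcal W_L$ be the set of nonnegative functions $w=f-\pi$, where $\pi$ is a polynomial of degree at most two whose coefficients are bounded by $L$. There is a radius $R_0=R_0(f,L)$ with
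$$w(A)\ge2+|A|^2\qquad\text{for }w\in\mathcal W_L,\ |A|\ge R_0. \tag{3.3}$$
Part (i) of the next lemma is Glaeser's classical inequality. The scaling in part (ii) is that of Fefferman and Phong [FP].

**Lemma 3.2.** *Let $f\in C^2$ and $w\in\mathcal W_L$.*

*(i) For $|G|\le R_0$ we have $|Dw(G)|^2\le Cw(G)$.*

*(ii) There is a nondecreasing function $\kappa$, depending only on $f$ and $L$, with $\kappa(\varepsilon)\ge\varepsilon^{1/2}$ and $\kappa(\varepsilon)\to0$ as $\varepsilon\to0$, such that $w(G)\le\varepsilon\le1$ implies*
$$w(A)\ge w(G)+Dw(G)\cdot(A-G)-\kappa(\varepsilon)|A-G|^2\qquad\text{for all }A.$$
*If $f\in C^{3,1}_{loc}$, one can take $\kappa(\varepsilon)=C\varepsilon^{1/2}$.*

*Proof.* (i) If $C$ bounds $|Dw|$ and $|D^2w|$ on the ball of radius $R_0+1$, then
$$0\le w\big(G-Dw(G)/C\big)\le w(G)-|Dw(G)|^2/(2C).$$

(ii) We may assume $\varepsilon=w(G)>0$. By (3.3), $|G|\le R_0$. Put $r:=\varepsilon^{1/4}$. For a unit matrix $E$ write
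$$\phi(x):=w(G+xE)=\varepsilon+ax+x^2\psi(x),\qquad\psi(x)=\int_0^1(1-y)\phi''(yx)\,dy.$$
We have to bound $\psi$ from below. Since $\phi\ge0$,
$$\psi(x)\ge-\varepsilon/x^2-a/x,\qquad\text{and hence}\qquad\psi(r)+\psi(-r)\ge-2r^2. \tag{3.4}$$
On $[-1,1]$ the function $\psi$ has a modulus of continuity $\omega_0$ that depends only on $f$ and $L$. Thus $\psi\ge-r^2-\omega_0(2r)$ on $[-r,r]$. Outside this interval, (3.4) and the bound $|a|\le Cr^2$ from (i) give $\psi\ge-r^2-Cr$. This proves the first assertion.

Now let $f\in C^{3,1}_{loc}$. Then $|\psi(x)-b-b'x|\le C_1x^2$ on $[-1,1]$, where $b=\psi(0)$ and $b'=\psi'(0)$. By (3.4), $b\ge-Cr^2$. Let $\beta:=(\max\{b,0\}+r^2)^{1/2}$, so that $r\le\beta\le C$. From $\phi(\pm x)\ge0$ we obtain
$$|ax+b'x^3|\le r^4+\beta^2x^2+C_1x^4\qquad\text{for }|x|\le1.$$
The choices $x=\min\{\beta,1\}$ and $x=\min\{\beta,1\}/2$ show that $|b'|\le C\beta$. The choice $x=r^2/\beta$ then shows that $|a|\le C\beta r^2$.

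Fix $\gamma=\gamma(f,L)>0$ so small that $\gamma\beta\le1$ and $|b'x|+C_1x^2\le\beta^2$ for $|x|\le\gamma\beta$. For these $x$ we have $\psi(x)\ge b-\beta^2\ge-Cr^2$. For $|x|\ge\gamma\beta$, (3.4) gives
$$\psi(x)\ge-r^4/(\gamma\beta)^2-Cr^2/\gamma\ge-Cr^2.\qquad\square$$

The following test is implicit in Bevan's description of the subdifferential.

**Lemma 3.3.** *Let $f$ be differentiable. Suppose that $u_\lambda$ vanishes at $A$, $A'$ and $A''$, where $\det(A'-A)>0>\det(A''-A)$. Then $\partial\hat f(T(A))=\{\lambda\}$.*

*Proof.* Clearly $\lambda\in\partial\hat f(T(A))$. If $\mu$ also belongs to this set, then $u_\mu$ and $u_\lambda$ vanish at $A$ together with their gradients. Hence $u_\mu=u_\lambda-(s-t)\det(\cdot-A)$. Evaluating at $A'$ and $A''$ gives $s=t$, and so $\mu=\lambda$. □

## 4. Proof of Theorem A

Let $n=m=2$ and $f\in C^2$. We first control the multiplier by the variance of an optimal decomposition.

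**Lemma 4.1.** *Let $|X|\le R$ and $F:=X'$. For an optimal decomposition of $X$ set $V:=\sum_i\varrho_i|A_i-F|^2$. If $\lambda\in\partial\hat f(X)$ and $\mu\in\partial_\varepsilon\hat f(X)$ with $0\le\varepsilon\le1$, then*
$$|P-Q+(t-s)\operatorname{cof}F|^2+|t-s|^2V\le C\varepsilon. \tag{4.1}$$
*In particular,*
$$|\lambda-\mu|\le C\big(|t-s|+\varepsilon^{1/2}\big)\qquad\text{and}\qquad V|\lambda-\mu|^2\le C\varepsilon. \tag{4.2}$$

*Proof.* By (3.1) we have $u_\lambda(A_i)=0$, so $Du_\lambda(A_i)=0$ and
$$Du_\mu(A_i)=P-Q+(t-s)\operatorname{cof}A_i.$$
The left-hand side of (4.1) therefore equals $\sum_i\varrho_i|Du_\mu(A_i)|^2$. Lemma 3.2(i) and (3.1) bound this sum by $C\varepsilon$. Since $|F|$ and $V$ are bounded, (4.2) follows. □

*Remark 4.1.* The case $\varepsilon=0$ has two consequences.

(i) The set $\partial\hat f(T(F))$ is a possibly degenerate segment parallel to $(-\operatorname{cof}F,1)=Dz(T(F))$. We denote its endpoints by $\lambda_\pm(F)$ and their last components by $t_-(F)\le t_+(F)$.

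(ii) If $V>0$, then $\hat f$ is differentiable at $X$. This applies at interior points of a nondegenerate segment on which $\hat f$ is affine, as one sees by combining optimal decompositions of the endpoints. It also applies off $\Sigma$, because $|z(X)|=|\sum_i\varrho_i\det(A_i-F)|\le V/2$.

The main step is an estimate that does not degenerate as $V\to0$.

**Proposition 4.1.** *For each $R$ there is a nondecreasing function $\eta$, with $\eta(\varepsilon)\ge\varepsilon^{1/2}$ and $\eta(\varepsilon)\to0$ as $\varepsilon\to0$, such that*
$$\operatorname{dist}\big(\mu,\partial\hat f(T(F))\big)\le\eta(\varepsilon)$$
*for $|F|\le R$, $0\le\varepsilon\le1/2$ and $\mu\in\partial_\varepsilon\hat f(T(F))$. If $f\in C^{3,1}_{loc}$, one can take $\eta(\varepsilon)=C\varepsilon^{1/4}$.*

*Proof.* Let $\varepsilon>0$ and $\lambda\in\partial\hat f(T(F))$. Both $u_\lambda$ and $u_\mu$ belong to $\mathcal W_L$ for some $L=L(f,R)$. For $0<\theta\le1/2$ set
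$$w:=\theta u_\lambda+(1-\theta)u_\mu,\qquad h:=u_\lambda-u_\mu.$$

*Step 1: $w$ lies above a convex quadratic.* The functions $w\pm\theta h$ are convex combinations of $u_\lambda$ and $u_\mu$. They therefore belong to $\mathcal W_L$ and are at most $2w$. Lemma 3.2(i), applied to both, gives $\theta^2|Dh(A)|^2\le Cw(A)$ for $|A|\le R_0$. The same estimate holds for $|A|\ge R_0$ by (3.3), since $Dh$ is affine with bounded coefficients. Hence there are $c_0>0$ and $L'$, depending only on $f$ and $R$, such that
$$w_0:=w-c_0\theta^2|Dh|^2\in\mathcal W_{L'}.$$

Let $\kappa$ be the function of Lemma 3.2(ii) for $L'$, and put $\sigma:=(\kappa(2\varepsilon)/c_0)^{1/2}$. By (4.2), it suffices to find an element of $\partial\hat f(T(F))$ whose last component differs from $s$ by at most $2\sigma$. If $|t-s|\le2\sigma$, then $\lambda$ is such an element.

Otherwise choose $\theta:=\sigma/|t-s|$. We have $Dh(A)=(s-t)\operatorname{cof}(A-A_0)$ for some matrix $A_0$, and so
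$$w(A)=w_0(A)+\kappa(2\varepsilon)|A-A_0|^2.$$

*Step 2: $w$ is supported by its tangent planes where it is small.* Let $U:=\{w<2\varepsilon\}$ and $G\in U$. Then $w_0(G)\le2\varepsilon$. The quadratic term above compensates exactly for the error in Lemma 3.2(ii) applied to $w_0$. Thus
$$w(A)\ge w(G)+Dw(G)\cdot(A-G)\qquad\text{for all }A. \tag{4.3}$$
In particular, $w=w^{**}$ on $U$.

*Step 3: $F\in U$.* An optimal decomposition of $T(F)$ and (3.1) give
$$w^{**}(F)\le\sum_i\varrho_iw(A_i)\le\varepsilon.$$
So $U$ is nonempty and $F$ belongs to the convex set $U':=\{w^{**}<2\varepsilon\}\supseteq U$. The set $U$ is open. It is relatively closed in $U'$ because $w=w^{**}$ on $\overline U$. Hence $U=U'$ and $F\in U$.

Now (4.3) with $G=F$ shows that
$$\ell(X):=\theta\ell_\lambda(X)+(1-\theta)\ell_\mu(X)+w(F)+Dw(F)\cdot(X'-F)$$
satisfies $\ell\circ T\le f$, with equality at $F$. Its gradient therefore lies in $\partial\hat f(T(F))$. The last component of this gradient differs from $s$ by $\theta|t-s|=\sigma$. □

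*Proof of Theorem A.* The multipliers are bounded, so we may assume that $d$ is small. Part (i) follows from Lemma 3.1 and Proposition 4.1 with $\varepsilon=Cd^2$.

For (ii), take $\nu\in\partial\hat f(T(F))$ and an optimal decomposition of $T(F)$. Since $u_\nu$ and $Du_\nu$ vanish at each $A_i$,
$$f(F)-f^{pc}(F)=u_\nu(F)\le C\min_i|F-A_i|^2\le CV.$$
Lemma 3.1, Remark 4.1(ii) and the second estimate in (4.2) give the assertion. □

## 5. Proof of Theorem B

Given $\lambda\in\Lambda_d(F_d)$, we write $\pi(A):=f_d^{pc}(F_d)+\lambda\cdot(T(A)-T(F_d))$. Thus $\pi\le f$ on the lattice.

### 5.1. The exponent 1/2

Let
$$f(A):=(A_{22}-A_{11}^2)^2+\sum_{(i,j)\ne(1,1)}\big(A_{ij}^2+A_{ij}^4\big). \tag{5.1}$$
Since $(A_{22}-A_{11}^2)^2+A_{22}^2\ge A_{11}^4/2$, condition (2.1) holds with $p=4$. Let $d=4^{-j}$, so that $\sqrt d/2\in d\mathbb Z$, and put $F_d:=\operatorname{diag}(\sqrt d/2,d/2)$.

The tangent to $A_{22}^2+A_{22}^4$ at $A_{22}=d/2$ lies below $f$ and touches it at $\operatorname{diag}(\pm\sqrt{d/2},d/2)$. The point $T(F_d)$ is interior to the segment joining the images of these two matrices. By Remark 4.1(ii), $\hat f$ is differentiable at $T(F_d)$, and the last component of its gradient is $0$.

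The lattice points $B_0:=\operatorname{diag}(\sqrt d/2,0)$ and $B_\pm:=\operatorname{diag}(\pm\sqrt d,d)$ satisfy
$$T(F_d)=\tfrac12T(B_0)+\tfrac38T(B_+)+\tfrac18T(B_-).$$
We claim that this combination solves the discrete problem. Put $x:=A_{11}/\sqrt d$ and $y:=A_{22}/d$. The function
$$\pi_0(A):=(d+d^3)A_{22}+d^2(1-y)\big(\tfrac x2-\tfrac3{16}\big)+\tfrac{\sqrt d}2A_{12}A_{21}$$
is affine in $T(A)$ and agrees with $f$ at $B_0$ and $B_\pm$. It suffices to show that $\pi_0\le f$ on the lattice. For $y\in\mathbb Z$,
$$d^{-2}(f-\pi_0)\ge(y-x^2)^2+y(y-1)-(1-y)\big(\tfrac x2-\tfrac3{16}\big).$$
The right-hand side is nonnegative for $y=1$. It is nonnegative for $y=0$ by convexity of $x^4$. For the remaining integers we use $2|x|\le1+|y|+|y-x^2|$ and $(y-1)^2\le2y(y-1)$ to obtain
$$|1-y|\,\big|\tfrac x2-\tfrac3{16}\big|\le\tfrac{11}{16}y(y-1)+\tfrac14|y-1|\,|y-x^2|\le\big(\tfrac{11}{16}+\tfrac1{32}\big)y(y-1)+(y-x^2)^2.$$
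This proves the claim.

Consequently, for every $\lambda=(P,t)\in\Lambda_d(F_d)$, the function $\pi$ agrees with $f$ at $B_0$ and $B_\pm$. From $f(B_+)=f(B_-)$ we get $P_{11}+td=0$. From $\pi(B_0)=d^2/16$ and $\pi(0)\le0$ we get $P_{11}\ge d^{3/2}/8$. Hence $t\le-\sqrt d/8$, which proves (i).

### 5.2. Densities of class $C^{1,1}$

Let $N$ be a norm on $\mathbb R^2$ whose unit ball is $[-1,1]^2$ with smoothly and symmetrically rounded corners. Then $N(a,b)\ge\max\{|a|,|b|\}$. We arrange that equality holds whenever one of $|a|,|b|$ is at most half of the other. Let $\psi\ge0$ be a smooth, convex, radial function on $\mathbb R^{2\times2}$ that vanishes for $|A|\le20$ and grows like $|A|^4$. Set
$$f(A):=N(|A|^2/8,\det A)+\psi(A).$$
This function is polyconvex. It belongs to $C^{1,1}_{loc}$, since the first term is homogeneous of degree two and smooth away from $0$. We have $f\ge\det$, with equality near $xI$ for $0<x\le1$. For $F_d:=dI/8$, Lemma 3.3 therefore gives $\partial\hat f(T(F_d))=\{(0,1)\}$.

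On the lattice, $f(A)\ge|A|^2/8\ge d(A_{11}+A_{22})/8$. Hence $f_d^{pc}(F_d)\ge d^2/32$. For $(P,t)\in\Lambda_d(F_d)$, the quadratic function $x\mapsto\pi(xdI)$ has leading coefficient $td^2$. It is at most $0$ at $x=0$ and at most $d^2$ at $x=1$. At $x=1/8$ this gives
$$d^2/32\le d^2/8-7td^2/64.$$
Thus $t\le6/7$, which proves (ii).

### 5.3. Higher dimensions

After transposing if necessary, we have $n\ge2$ and $m\ge3$. Let $M_{ij}(A)$ be the minor formed from rows $1,2$ and columns $i,j$. We use the coordinates
$$\xi_1:=\tfrac12(A_{11}+A_{22}),\qquad\xi_2:=\tfrac12(A_{11}-A_{22}),\qquad y:=A_{13},$$
in which $M_{12}=\xi_1^2-\xi_2^2-A_{12}A_{21}$. With $\Phi(\xi):=(\xi_1^3+\xi_2^3)/3$ and $\Psi(\xi):=\frac34|\xi|^4$, define
$$f_1(A):=|\xi|^2+A_{12}^2+A_{21}^2+2y\Phi(\xi)+y^2\Psi(\xi),$$
$$f(A):=f_1(A)+K|A|^{2k}+|T(A)|^{2k}. \tag{5.2}$$
Here $k\ge4$ is an integer with $2k>n\wedge m$, and $K\ge1$ will be large. Minimizing in $y$ gives $f_1\ge\frac{23}{27}|\xi|^2$. In particular, (2.1) holds.

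**Lemma 5.1.** *For large $K$, the polynomial $f$ is strictly polyconvex.*

*Proof.* Fix $A$. Let $x:=\xi_1^2/|\xi|^2$, with $x:=1/2$ if $\xi=0$, and put $t:=1/2-x$. Denote increments by dots and define
$$\Delta:=f_1(A+\dot A)-f_1(A)-Df_1(A)\cdot\dot A-tM_{12}(\dot A).$$
We first show that $\Delta\ge0$ if $|A|,|A+\dot A|\le r$, where $r\le1$ is small. Write $\tilde\Phi:=\Phi(\xi+\dot\xi)$ and $\tilde\Psi:=\Psi(\xi+\dot\xi)$. The terms containing $\dot A_{12}$ and $\dot A_{21}$ have a nonnegative sum. Expanding the other terms gives
$$\Delta\ge(\tfrac12+x)\dot\xi_1^2+(\tfrac32-x)\dot\xi_2^2+2\dot y(\tilde\Phi-\Phi)+2y\dot y(\tilde\Psi-\Psi)+\dot y^2\tilde\Psi-Cr|\dot\xi|^2.$$

Let $0<\gamma\le1$. If $|\dot\xi|\ge\gamma|\xi|$, then $|\tilde\Phi-\Phi|+|\tilde\Psi-\Psi|\le C_\gamma|\dot\xi|^2$, and hence $\Delta\ge(\frac12-C_\gamma r)|\dot\xi|^2$.

If $|\dot\xi|<\gamma|\xi|$, put $\zeta:=|\xi|^2\dot y$. Taylor's formula gives
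$$\Delta\ge\Big[(\tfrac12+x)\dot\xi_1^2+(\tfrac32-x)\dot\xi_2^2+2\zeta\big(x\dot\xi_1+(1-x)\dot\xi_2\big)+\tfrac34\zeta^2\Big]-C(\gamma+r)\big(|\dot\xi|^2+\zeta^2\big).$$
The form in brackets is positive definite, uniformly in $x\in[0,1]$, because
$$\frac{x^2}{1/2+x}+\frac{(1-x)^2}{3/2-x}\le\frac23x+\frac23(1-x)<\frac34.$$
Choosing first $\gamma$ and then $r$ small gives $\Delta\ge0$ in both cases.

For arbitrary $A$ and $\dot A$ let $\rho:=|A|+|A+\dot A|$. Then $|\Delta|\le C(1+\rho)^4|\dot A|^2$, while the first-order Taylor remainder of $|A|^{2k}$ is at least $c\rho^{2k-2}|\dot A|^2$. For large $K$, this remainder multiplied by $K$ dominates $|\Delta|$ whenever $\rho\ge r$.

Thus $f_1+K|A|^{2k}$ is supported at every point by an affine function of $T$, and so it is polyconvex. Finally, $X\mapsto|X|^{2k}$ is strictly convex. □

For $0<\sigma\le1$, let $G_\sigma^\pm$ be the matrix whose only nonzero entries are $A_{11}=\sigma$ and $A_{22}=\pm\sigma$. Let $t_{ij}$ denote the component of $\lambda$ that multiplies $M_{ij}$.

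**Lemma 5.2.** *Every $\lambda\in\partial\hat f(T(G_\sigma^\pm))$ satisfies $\pm t_{12}\le-1/3+C\sigma$.*

*Proof.* Since $f$ is polyconvex, $u_\lambda$ has a minimum at $G_\sigma^\pm$. For $Y$ supported in the upper left $2\times3$ block, this implies
$$t_{12}M_{12}(Y)+t_{13}M_{13}(Y)+t_{23}M_{23}(Y)\le\tfrac12D^2f_1(G_\sigma^\pm)[Y,Y]+C\sigma^6|Y|^2.$$
With $a:=\frac43\sigma^{-2}$, we apply this inequality to
$$Y_1=\begin{pmatrix}1&0&-a\\0&\pm1&0\end{pmatrix},\qquad Y_2=\begin{pmatrix}0&\sigma^{1/2}&0\\0&0&\mp a\sigma^{-1/2}\end{pmatrix}.$$
The minors $(M_{12},M_{13},M_{23})$ are $(\pm1,0,\pm a)$ and $(0,0,\mp a)$, respectively. The corresponding values of $\frac12D^2f_1(G_\sigma^\pm)[Y,Y]$ are $1-\frac83+\frac43=-\frac13$ and $\sigma$. Since $|Y_i|^2\le C\sigma^{-5}$, adding the two inequalities proves the lemma. □

Take $F_d:=G^+_{d/2}$ with $d\le1$. We claim that $f\ge d\xi_1-Cd^3$ on the lattice. Indeed, if $f(A)<d\xi_1$, then $|\xi|\le2d$ and $|A|^{2k}\le2d^2$. Hence $f(A)\ge|\xi|^2-Cd^3$, and on the lattice $|\xi|^2=(A_{11}^2+A_{22}^2)/2\ge d\xi_1$. It follows that
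$$f_d^{pc}(F_d)\ge d^2/2-Cd^3.$$

For $i,j\in\{0,1\}$, let $B^{ij}$ have the entries $A_{11}=id$ and $A_{22}=jd$, and zeros elsewhere. Then $T(F_d)$ is the mean of the four points $T(B^{ij})$, and $f(B^{ij})=(i+j)d^2/2+O(d^8)$.

For $\lambda\in\Lambda_d(F_d)$, the four nonnegative numbers $(f-\pi)(B^{ij})$ therefore have mean at most $Cd^3$. Their sum with signs $(-1)^{i+j}$ equals $-t_{12}d^2+O(d^8)$. Hence $|t_{12}|\le Cd$. Together with Lemma 5.2, this proves (iii). □

## 6. Regularity of the Largest Representative

*Proof of Theorem C(i).* Let $k:=n\wedge m$ and $h(A):=|A|^2+|A|^k$. By (2.1), $f-h$ has a minimizer $F$. For all $Y$,
$$f(F+Y)\ge f(F)+h(F+Y)-h(F)\ge f(F)+Dh(F)\cdot Y+c\big(|Y|^2+|Y|^k\big).$$
The last term dominates all small linear combinations of the $\tau-nm$ minors of $Y$ of order at least two. These minors are linearly independent affine functions of $T(F+Y)$ that vanish at $T(F)$. Hence $\dim\partial\hat f(T(F))\ge\tau-nm$. □

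For part (ii), let $n=m=2$ and $f\in C^2$. The next lemma transfers one half of Proposition 4.1 to each side of $\Sigma$.

**Lemma 6.1.** *Let $X\in\Omega_\pm$ with $|X|\le R$, let $(P,t)=\lambda=D\hat f(X)$, and let $(Q,s)=\mu\in\partial_\varepsilon\hat f(X)$ with $\varepsilon\le1/2$. Then $\pm(s-t)\le\eta(\varepsilon)$, where $\eta$ is the function of Proposition 4.1 for a radius that depends only on $f$ and $R$.*

*Proof.* We treat $\Omega_+$; the other case is symmetric. By (3.1), some atom $A$ of an optimal decomposition of $X$ satisfies $u_\lambda(A)=0$ and $u_\mu(A)\le\varepsilon$. By convexity, $\hat f=\ell_\lambda$ and $\hat f-\ell_\mu\le\varepsilon$ on the segment from $T(A)$ to $X$. In view of Proposition 4.1, it suffices to find a point $T(G)$ on this segment with $t_+(G)=t$.

If $t_+(A)=t$, take $G=A$. Otherwise $t_+(A)>t$, and $\lambda':=\lambda_+(A)$ is not a subgradient at $X$. Since $\ell_{\lambda'}$ and $\ell_\lambda$ agree at $T(A)$, Remark 4.1(i) gives
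$$0>\ell_{\lambda'}(X)-\ell_\lambda(X)=\big(t_+(A)-t\big)\,Dz(T(A))\cdot\big(X-T(A)\big).$$
Along the segment, $z$ thus starts at zero, becomes negative, and ends at $z(X)>0$. So it vanishes at an interior point $T(G)$. By Remark 4.1(ii), $\partial\hat f(T(G))=\{\lambda\}$, and hence $t_+(G)=t$. □

*Proof of Theorem C(ii).* Let $X$ and $Y$ lie on the same side of $\Sigma$, with $|X|,|Y|\le R$. Put $\lambda:=D\hat f(X)$, $\mu:=D\hat f(Y)$ and
$$\varepsilon:=(\lambda-\mu)\cdot(X-Y)=(\hat f-\ell_\mu)(X)+(\hat f-\ell_\lambda)(Y).$$
Then $\mu\in\partial_\varepsilon\hat f(X)$ and $\lambda\in\partial_\varepsilon\hat f(Y)$. The gradients are bounded, so we may assume that $|X-Y|$ is small enough to ensure $\varepsilon\le1/2$.

From (4.2) and $V\ge2|z(X)|$ we obtain $|\lambda-\mu|\le C|X-Y|/|z(X)|$. This proves $\hat f\in C^{1,1}_{loc}(\Omega_\pm)$.

Lemma 6.1, applied at $X$ and at $Y$, gives $|t-s|\le\eta(\varepsilon)$. By (4.2),
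$$|\lambda-\mu|\le C\eta(\varepsilon),\qquad\varepsilon\le|\lambda-\mu|\,|X-Y|\le C|X-Y|.$$
This proves uniform continuity. If $\eta(\varepsilon)=C\varepsilon^{1/4}$, it gives $|\lambda-\mu|^3\le C|X-Y|$.

For optimality, take $f$ from (5.1). Young's inequality gives $f\ge c|\det|^{4/3}$, so $\hat f(0,\zeta)\ge c\zeta^{4/3}$ for $\zeta>0$. The atoms $\pm\operatorname{diag}(\zeta^{1/3},\zeta^{2/3})$ with equal weights give $\hat f(0,\zeta)\le C\zeta^{4/3}$ for $0<\zeta\le1$. These bounds exclude every Hölder exponent above $1/3$ for the derivative of $\hat f(0,\cdot)$ on $(0,1)$. □

**Corollary 6.1.** *For $n=m=2$ and $f\in C^2$, the maps $\lambda_\pm$ are continuous.*

*Proof.* The gradient of $\hat f$ extends continuously to $\overline\Omega_+$. Its value at $T(F)$ is the limit of $D\hat f(F,\det F+\zeta)$ as $\zeta\downarrow0$. This limit belongs to $\partial\hat f(T(F))$, and by monotonicity its last component is at least $t_+(F)$. Hence it equals $\lambda_+(F)$. The argument for $\lambda_-$ is the same. □

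## 7. Differentiable Representatives

Every representative $g$ satisfies $g\le\hat f$, with equality on $\Sigma$. Therefore
$$\partial g(T(F))\subseteq\partial\hat f(T(F))\qquad\text{for all }F. \tag{7.1}$$

*Proof of Theorem D(i).* Let $g$ be a representative. For $\lambda\in\Lambda^*$, (7.1) implies $\ell_\lambda\le g$. It follows that
$$\Lambda^*\cap\partial\hat f(T(G))\subseteq\partial g(T(G))\qquad\text{for all }G.$$
This proves that the condition is necessary. If $g$ is strictly convex, its subdifferentials at different points are disjoint. Then $D\hat f(T(F))\in\partial\hat f(T(G))$ forces $F=G$, so the condition holds.

Now assume the condition. We select one multiplier at each matrix and then extend.

*Step 1: a continuous selection.* The set $S:=\{\lambda_-=\lambda_+\}$ is closed by Corollary 6.1. Since $\hat f$ is superlinear, its subgradients at $T(F)$ tend to infinity with $|F|$. Continuous selections of these subgradients therefore map closed sets to closed sets. In particular, $\Lambda^*=\lambda_+(S)$ and $S_\pm:=\lambda_\pm^{-1}(\Lambda^*)$ are closed. The condition gives $S_+\cap S_-=S$.

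Put $\lambda(F):=\lambda_+(F)$ on $S$. Off $S$ put
$$\lambda(F):=\theta(F)\lambda_+(F)+(1-\theta(F))\lambda_-(F),\qquad\theta(F):=\frac{\operatorname{dist}(F,S_-)}{\operatorname{dist}(F,S_-)+\operatorname{dist}(F,S_+)},$$
with $\theta:=1/2$ if $S$ is empty. This selection is continuous and equals $\lambda_\pm$ on $S_\pm$. It is an endpoint of $\partial\hat f(T(F))$ only if it belongs to $\Lambda^*$.

*Step 2: compatibility.* We claim that
$$\lambda(F)\in\partial\hat f(T(G))\quad\Longrightarrow\quad\lambda(F)=\lambda(G). \tag{7.2}$$
Let $F\ne G$. Under the hypothesis, $\hat f$ is affine between $T(F)$ and $T(G)$. Every common subgradient at these points is a subgradient at their midpoint. By Remark 4.1(ii), the two subdifferentials therefore meet only in $\lambda(F)$.

Their intersection is the set on which $\nu\mapsto\nu\cdot(T(G)-T(F))$ is maximal in $\partial\hat f(T(F))$, and also the set on which it is minimal in $\partial\hat f(T(G))$. Hence $\lambda(F)$ is an endpoint of both segments. Step 1 now gives $\lambda(F)\in\Lambda^*$, and then $\lambda(G)=\lambda(F)$.

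*Step 3: extension.* We take the convex envelope of a differentiable majorant, following the method of [AM]. The convex function $g_0:=\sup_F\ell_{\lambda(F)}\le\hat f$ is a representative. The range of the selection is closed, so by (3.2) this supremum is locally a maximum over a compact set of slopes. By (7.2), the only maximizing slope at $T(G)$ is $\lambda(G)$. Thus $g_0$ is differentiable at every point of $\Sigma$.

Let $\phi$ be a smooth, even, compactly supported probability density on $\mathbb R^5$, and define
$$g_1(X):=\int g_0\big(X+z(X)Y\big)\phi(Y)\,dY.$$
This function is continuous, smooth off $\Sigma$, and satisfies $g_1\ge g_0$ with equality on $\Sigma$. It is also differentiable at each $T(G)$, because there $g_0(X)-\ell_{\lambda(G)}(X)=o(|X-T(G)|)$ and $z(X)=O(|X-T(G)|)$.

The function $\max\{\hat f-1-g_1,0\}/z^2$ extends continuously by zero, since its numerator vanishes near $\Sigma$. Let $\chi$ be a smooth majorant of it. Then $g_2:=g_1+\chi z^2\ge\hat f-1$ is differentiable and superlinear. Its convex envelope $g$ lies between $g_0$ and $g_2$, so it is a representative.

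Differentiability of $g$ follows by a standard argument (cf. [KK]). By superlinearity, each $X$ is a convex combination $\sum_i\varrho_iX_i$ with $\varrho_i>0$ and $g(X)=\sum_i\varrho_ig_2(X_i)$. Every affine function supporting $g$ at $X$ touches $g_2$ from below at $X_1$, and so has gradient $Dg_2(X_1)$. Thus $g$ is differentiable and, being convex, of class $C^1$. □

*Proof of Theorem D(ii).* With $N$ and $\psi$ from Section 5.2, let
$$f(A):=N\big(h(A),\det A\big)+\psi(A),\qquad h(A):=\sqrt{1+4|A|^2}-1.$$
This function is polyconvex, isotropic and frame-indifferent. It is smooth away from $0$. It equals $h$ for $|A|^2\le2$, where $h\ge|A|^2\ge2|\det A|$, so it is smooth everywhere.

We have $f\ge|\det|$, with equality at $0$ and near $\operatorname{diag}(10,\pm10)$. By Lemma 3.3, both $(0,1)$ and $(0,-1)$ belong to $\Lambda^*$. Both also belong to $\partial\hat f(0)$, so the condition fails.

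For the second assertion, let $\mathcal Z$ consist of $0$ and the linearly independent matrices
$$A_1^+=\begin{pmatrix}2&0\\0&1\end{pmatrix},\quad A_2^+=\begin{pmatrix}1&0\\0&2\end{pmatrix},\quad A_1^-=\begin{pmatrix}0&2\\1&0\end{pmatrix},\quad A_2^-=\begin{pmatrix}0&1\\2&0\end{pmatrix}.$$
Put $W(A):=\prod_{Z\in\mathcal Z}|A-Z|^2$. Let $q$ be a polynomial of degree at most nine with the same values and gradients as $|\det|$ on $\mathcal Z$. Then $\big|q-|\det|\big|\le CW$. For large $K$, the polynomial $f_0:=q+KW$ therefore satisfies $f_0\ge|\det|+W$.

Consequently, $f_0\mp\det$ is nonnegative and vanishes exactly at $A_0^\pm:=0$, $A_1^\pm$ and $A_2^\pm$, with positive definite Hessians there. Let $H_\pm$ be its Hessian at $0$. As $K\to\infty$, both $H_\pm/K$ tend to the same positive multiple of the identity. We can thus fix $K$ such that
$$H_\pm Y\cdot A_i^\pm=0\ \text{ for }i=1,2\text{ and both signs}\quad\Longrightarrow\quad Y=0. \tag{7.3}$$

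Let $\|f-f_0\|_{C^2}$ and $P^\pm\in\mathbb R^{2\times2}$ be small. The function $f(A)\mp\det A-P^\pm\cdot A$ has a unique local minimizer $a_i^\pm$ near $A_i^\pm$ for $i=0,1,2$. Denote its value there by $e_i^\pm$. The least of these three values is its global minimum.

By the implicit function theorem, $a_i^\pm$ and $e_i^\pm$ are $C^1$ functions of $(P^\pm,f-f_0)$. At $(0,0)$, the derivative of $e_i^\pm$ with respect to $P^\pm$ is $-A_i^\pm$, and that of $a_0^\pm$ is $H_\pm^{-1}$. Consider the eight scalar equations
$$e_1^\pm=e_0^\pm,\qquad e_2^\pm=e_0^\pm,\qquad a_0^+=a_0^-$$
for $(P^+,P^-)$. They hold for $f=f_0$ and $P^\pm=0$, and (7.3) says that their linearization there is invertible. They therefore have a small solution for all $f$ near $f_0$.

For this solution let $\lambda^\pm:=(P^\pm,\pm1)$ and $G:=a_0^+=a_0^-$. The function $u_{\lambda^\pm}$ vanishes at $G$, $a_1^\pm$ and $a_2^\pm$. In particular, $\lambda^\pm\in\partial\hat f(T(G))$. Moreover, $\det(G-a_1^\pm)$ is close to $\pm2$ and $\det(a_2^\pm-a_1^\pm)$ is close to $\mp1$. Lemma 3.3 gives $\lambda^\pm\in\Lambda^*$, so the condition fails. □

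*Proof of Theorem D(iii).* Take $f$ from (5.2) and suppose that a representative $g$ is differentiable at $0$. Then all subgradients of $g$ at $T(G_\sigma^+)$ and at $T(G_\sigma^-)$ converge to $Dg(0)$ as $\sigma\to0$. By (7.1) and Lemma 5.2, the component $t_{12}$ of $Dg(0)$ is at most $-1/3$ and at least $1/3$. This is a contradiction. □
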